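\documentclass[11pt,leqno]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\re}{\mathbb{R}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\by}{\boldsymbol{y}}
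\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Rin}{\mathcal{R}_{\mathrm{in}}}
\newcommand{\Rout}{\mathcal{R}_{\mathrm{out}}}
\newcommand{\fX}{\mathfrak{X}}
\newcommand{\rate}{\mathsf{r}}
\newcommand{\mip}[2]{\langle\!\langle #1,#2\rangle\!\rangle}
\newcommand{\qn}[1]{\|#1\|_{(q)}}
\DeclareMathOperator*{\argmin}{argmin}

\title{An elementary proof of subgaussian rates for outlier-robust
sparse/low-rank least-squares regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Thompson (2020) showed that regression with the sorted Huber loss estimates a sparse
vector or a low-rank matrix at the rate
$\sqrt{S/n}+\sqrt{\log(1/\delta)/n}+\epsilon\log(1/\epsilon)$. Here $S$ is the effective
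dimension, $\delta$ is the failure probability and $\epsilon$ is the fraction of labels
chosen by an adversary. The noise may depend on the features, and the tuning involves
neither $\delta$, nor $\epsilon$, nor the sparsity or rank. We give a short proof that
treats the $\ell_1$, Slope and nuclear norms together, for correlated subgaussian designs.
It uses no chaining, no Gaussian comparison and no peeling. The only concentration
inequality that we import is Bernstein's, for real random variables. The resulting bound
is slightly sharper than the original one. We also correct the dependence of the printed
sample size condition on the subgaussian constant of the design, and show by an example
that this correction is necessary.
\end{abstract}

\section{Introduction}\label{s:intro}

Since Huber \cite{huber}, the standard way to protect least squares against bad labels has
been to make the loss grow linearly in large residuals. In high dimensions, Dalalyan and
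Thompson \cite{DT} showed that this remedy, combined with an $\ell_1$ penalty, is minimax
optimal up to logarithms even against an adversary who sees the whole sample. Thompson
\cite{T20} then let the threshold of the loss vary with the rank of the residual. The main
result of that paper, stated there as Theorem 4.1 for vectors and Theorem 4.2 for matrices,
has three notable features.
\begin{itemize}
\item[(a)] \emph{Adaptation.} The estimator does not know the sparsity, the rank or the
number of outliers.
\item[(b)] \emph{Feature-dependent noise.} The noise need only be subgaussian and
uncorrelated with the features. It may be asymmetric and heteroscedastic.
\item[(c)] \emph{One tuning for all confidence levels.} The tuning is free of $\delta$, and
in the squared error $\log(1/\delta)$ is added to the effective dimension rather than
multiplied by it.
\end{itemize}
The proof in \cite{T20} is long and rests on generic chaining, including a multiplier
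inequality developed in order to reconcile (b) with (c). We show that (a)--(c) follow from
two elementary observations. First, the gradient of the loss at a contaminated residual
equals the clean residual up to a small error. Second, every supremum that occurs in the
analysis is dominated by a moment in a single random direction.

Section \ref{s:framework} describes the model. Section \ref{s:related} compares the
argument with earlier ones. The theorem is stated in Section \ref{s:results}, and its scope
is discussed in Section \ref{s:discussion}. Complete proofs are in the supplement,
Sections \ref{s:notation}--\ref{s:lower}.

\section{Framework}\label{s:framework}

We identify $\re^{d_1\times d_2}$ with $\re^p$, where $p=d_1d_2\ge2$. The trace inner
product is $\mip{\cdot}{\cdot}$, and $\|\cdot\|_F$, $\|\cdot\|_N$ and $\|\cdot\|_{\rm op}$
are the Frobenius, nuclear and operator norms. For a vector $\bu$, let
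$u_1^\sharp\ge u_2^\sharp\ge\cdots$ be the absolute values of its entries in decreasing
order. For a real random variable, $|Z|_{\psi_2}:=\inf\{t>0:\E e^{Z^2/t^2}\le2\}$.

\subsection{Sparse and trace regression}

Let $(\bX,y)$ be a random pair in $\re^p\times\re$ and let $\bB^*$ minimize
$\E(y-\mip{\bX}{\bB})^2$. Then $\xi:=y-\mip{\bX}{\bB^*}$ satisfies $\E[\xi\bX]=0$. Errors
are measured in the seminorm $\|\bV\|_\Pi:=(\E\mip{\bX}{\bV}^2)^{1/2}$, which we assume is
not identically zero. Let $(\bX_i,\xi_i)_{i\le n}$ be independent copies of $(\bX,\xi)$,
and put $\fX(\bV):=(\mip{\bX_i}{\bV})_{i\le n}$ and $\bxi:=(\xi_i)_{i\le n}$.

\begin{assumption}[Label contamination]\label{a:cont}
We observe $\bX_1,\dots,\bX_n$ and $\by=\fX(\bB^*)+\bxi+\btheta$. The vector $\btheta$ has
at most $o$ nonzero entries and may depend on the sample in any way. The contamination
fraction is $\epsilon:=o/n\le1/2$.
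\end{assumption}

Fix $A\ge2$. The Slope norm \cite{slope} on $\re^n$ is
$\|\bu\|_\sharp:=\sum_i\omega_iu_i^\sharp$, with $\omega_i:=\sqrt{\log(An/i)}$.

\begin{definition}[Sorted Huber regression \cite{T20}]
Given $\tau,\lambda>0$ and a norm $\cR$ on $\re^p$, put $h:=\tau\sqrt n$ and
\begin{align}
\cH(\bu)&:=\min_{\bz\in\re^n}\Big\{\tfrac12\|\bu-\bz\|_2^2+h\|\bz\|_\sharp\Big\},
\label{e:loss}\\
\hat\bB&\in\argmin_{\bB\in\re^p}
\Big\{\tfrac1n\cH\big(\by-\fX(\bB)\big)+\lambda\cR(\bB)\Big\}.\label{e:est}
\end{align}
\end{definition}
This is the estimator of \cite{T20}, with the factor $1/\sqrt n$ moved outside the loss.

\subsection{Regularizers and restricted eigenvalues}

Each of the following examples specifies a norm $\cR$, an effective dimension $S$, a design
scale $\rho$ and a tuning scale $\kappa$. It also specifies two functionals $\Rin$ and
$\Rout$, which measure the parts of a direction inside and outside the model. We take
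$1\le s\le p$ and $r\ge1$.

\begin{example}[Lasso]\label{x:lasso}
Let $d_2=1$, let the support $J$ of $\bB^*$ have at most $s$ elements, and let
$\cR=\|\cdot\|_1$. With $\be_j$ the coordinate vectors, put
\[
S=s\log p,\quad \rho=\max_j\|\be_j\|_\Pi,\quad \kappa=\rho\sqrt{\log p},\quad
\Rin(\bv)=\|\bv_J\|_1,\quad \Rout(\bv)=\|\bv_{J^c}\|_1 .
\]
\end{example}

\begin{example}[Slope]\label{x:slope}
Keep $\bB^*$ and $\rho$ as above. Let $\cR(\bv)=\sum_j\bar\omega_jv_j^\sharp$, where
$\bar\omega_j=\sqrt{\log(\bar Ap/j)}$ and $\bar A\ge2$.\footnote{The square root is missing
from the statement in \cite{T20} and is restored in \cite{T23}.} Put
\[
S=s\log(ep/s),\quad \kappa=\rho,\quad
\Rin(\bv)=\sum_{j\le s}\bar\omega_jv_j^\sharp,\quad
\Rout(\bv)=\sum_{j>s}\bar\omega_jv_j^\sharp .
\]
\end{example}

\begin{example}[Nuclear norm]\label{x:nuc}
Let $\bB^*$ have rank at most $r$ and let $\cR=\|\cdot\|_N$. Write
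$\bV^\perp=(\mathbf I-\mathbf P)\bV(\mathbf I-\mathbf Q)$, where $\mathbf P$ and
$\mathbf Q$ are the orthogonal projections onto the column and row spaces of $\bB^*$. Put
\begin{gather*}
S=r(d_1+d_2),\quad \rho=\max_{\|\bu\|_2=\|\bv\|_2=1}\|\bu\bv^\top\|_\Pi,\quad
\kappa=\rho\sqrt{d_1+d_2},\\
\Rin(\bV)=\|\bV-\bV^\perp\|_N,\quad \Rout(\bV)=\|\bV^\perp\|_N .
\end{gather*}
\end{example}

In the notation of \cite{T20}, $\rho$ is $\rho_1(\boldsymbol\Sigma)$ or
$2\rho_N(\boldsymbol\Sigma)$. The restricted eigenvalue constant is
\begin{equation}\label{e:mu}
\mu:=\frac1\rho\vee\sup\Big\{\frac{\|\bV\|_F}{\|\bV\|_\Pi}:\ \bV\ne0,\
\Rout(\bV)\le3\Rin(\bV)\Big\}.
\end{equation}
The term $1/\rho$ is redundant when $\bB^*\ne0$, because the cone then contains a
coordinate vector or a matrix of rank one. Our cones are contained in those of \cite{T20},
which have the constant $12$ in place of $3$.

\section{Contributions and related work}\label{s:related}

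\subsection{Robust sparse and low-rank regression}

The estimator and its rate are due to Thompson \cite{T20}; our contribution is the proof.
The sequel \cite{T23} extends the theory to misspecified models and to additive matrix
decomposition with outliers. It again relies on Chevet's inequality and on multiplier and
product process inequalities. Minsker, Ndaoud and Wang \cite{MNW} obtain the sparse rate
for a square-root variant that adapts to the noise level, and they also allow heavy tails.
They assume that the noise is independent of the features. Like \cite{DT,T20}, they work
with a cone for the pair formed by the parameter and the outliers.

Chinot \cite{chinot} and Sasai and Fujisawa \cite{SF} analyze the ordinary Huber loss
directly, and obtain a better logarithmic dependence on $\epsilon$. They need symmetric
noise, or at least that the \emph{clipped} noise be uncorrelated with the features, and
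their tuning uses $o$. Their results therefore do not give (a) and (b).

\subsection{Comments on the proofs}

The probabilistic half of \cite{T20} controls three processes separately. It uses the
Dirksen--Bednorz bound for the quadratic process \cite{dirksen,bednorz}, a subgaussian
Chevet inequality derived from the majorizing measure theorem \cite{talagrand}, and a new
chaining argument for the multiplier process. Each is followed by its own peeling lemma.
We replace all of this by Lemma \ref{l:transfer}, which reduces each supremum to a moment
bound in a fixed direction. Such bounds come from Bernstein's inequality and a count of
subsets.

The deterministic half of \cite{T20} first places the joint error in $(\bB,\btheta)$ in an
augmented cone. It then derives a slower rate by a case analysis, and improves that rate in
a second pass. We never analyze the joint error. We compute one directional derivative of
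the objective \eqref{e:est}, at one radius (Proposition \ref{p:det}). The outliers enter
only through Lemma \ref{l:score}, a statement about $\cH$ in which the design does not
appear.

Several ideas are borrowed. Lemma \ref{l:transfer} starts from Maurey's sampling argument
\cite{pisier}. Its closest precedents are the reduction principle of Rudelson and Zhou
\cite{RZ} and the transfer principle of Oliveira \cite{oliveira}, both for the $\ell_1$
norm. To reach the Slope norm, we sample with step sizes that depend on the rank of a
coordinate. We also replace the union bound by a change of measure, as in PAC-Bayesian
analysis \cite{catoni}. Localization by convexity to an intersection of two balls is used
in \cite{LM,chinot}. Inequality \eqref{e:slope}, and the idea of absorbing $\log(1/\delta)$
into an enlarged effective dimension, come from Bellec, Lecu\'e and Tsybakov \cite{BLT}.
Lemma \ref{l:score} adapts their basic inequality for Slope to the identity design. The
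counting in Lemma \ref{l:vector} is standard; compare \cite[Lemma A.1]{MNW}. All the lemmas
are proved below.

\section{Formal results}\label{s:results}

\begin{assumption}[Subgaussian data]\label{a:sg}
There are $L\ge1$ and $\sigma>0$ such that $|\xi|_{\psi_2}\le\sigma$ and
$|\mip{\bX}{\bV}|_{\psi_2}\le L\|\bV\|_\Pi$ for all $\bV$. No independence between $\xi$
and $\bX$ is assumed.
\end{assumption}

We use the tuning of \cite{T20}, with its implicit constants made visible:
\begin{equation}\label{e:tuning}
\tau=c_\tau\frac{\sigma}{\sqrt n},\qquad \lambda=c_\lambda\frac{L\sigma\kappa}{\sqrt n}.
\end{equation}

\begin{theorem}[Robust sparse and trace regression]\label{t:main}
Grant Assumptions \ref{a:cont} and \ref{a:sg}, in any of Examples
\ref{x:lasso}--\ref{x:nuc}. Use the tuning \eqref{e:tuning} with
$c_\tau,c_\lambda\ge C_0$, where $C_0$ is an absolute constant. There are $c,C>0$,
depending only on $c_\tau,c_\lambda,A,\bar A$, with the following property. Let
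$\delta\in(0,1)$ and suppose that
\begin{equation}\label{e:rate}
\rate:=\rho\mu\sqrt{\frac Sn}+\sqrt{\frac{\log(1/\delta)}n}+\epsilon\log\frac1\epsilon
\ \le\ \frac c{L^2}.
\end{equation}
Then, with probability at least $1-\delta$, for every admissible $\btheta$ and every
minimizer in \eqref{e:est},
\[
\|\hat\bB-\bB^*\|_\Pi\le CL\sigma\rate
\qquad\text{and}\qquad
\lambda\cR(\hat\bB-\bB^*)\le(CL\sigma\rate)^2 .
\]
\end{theorem}

The last term of $\rate$ is read as $0$ when $\epsilon=0$. Condition \eqref{e:rate}
requires $n\gtrsim L^4\rho^2\mu^2S$, and the power of $L$ cannot be lowered.

\begin{proposition}\label{p:lower}
Fix any $c_\tau,c_\lambda>0$ in \eqref{e:tuning}, and put
$c':=c_\lambda^2/(256c_\tau^2\log(eA))$. Consider any of the three examples with $d_2=1$
and $s=r=1$. Let $L\ge4$, $\sigma>0$ and $n<c'L^4S$. For every $M>0$ there is a centered
model satisfying Assumption \ref{a:sg}, with $\rho=\mu=1$ and no outliers, in which
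$\|\hat\bB-\bB^*\|_\Pi\ge M$ with probability at least $3/4$.
\end{proposition}

\begin{remark}[Comparison with the printed statement]\label{r:compare}
Theorems 4.1 and 4.2 of \cite{T20} assume $\sigma\ge1$. Their error bound is at least of
order $L\sigma\rate$: it has further second-order terms, and it has $L\sigma^2$ in front of
$\epsilon\log(1/\epsilon)$. So our conclusion implies theirs. Their hypotheses on $\delta$
and $\epsilon$ imply the corresponding parts of \eqref{e:rate}. (The restriction
$\epsilon\le1/2$ is implicit there.)

Their sample size condition is printed as $n\ge C\sigma^2L^2\rho^2\mu^2S$. If $L/\sigma$ is
bounded, in particular if $L$ is treated as a constant, this implies ours. Theorem
\ref{t:main} then gives the printed theorems in full. If $L/\sigma$ is unbounded, the
printed theorems are false. To see this, apply Proposition \ref{p:lower} with
$\delta=1/2$, $n=\lfloor c'L^4S/2\rfloor$ and both $L/\sigma$ and $p$ large. All the
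printed hypotheses hold, yet the error is arbitrarily large. This is a slip in the
statement: the condition $\gamma\mathsf c_3R\lesssim\mathsf c_1$ used in
\cite[Section 8.2]{T20} already requires $L^4$, and $L^4$ is what
\cite[Theorem 3]{T23} assumes.
\end{remark}

\section{Discussion}\label{s:discussion}

The proof explains why sorting permits feature-dependent noise. Clipping at a fixed level
can alter a constant fraction of the residuals and destroy the identity $\E[\xi\bX]=0$.
The thresholds $h\omega_i$ instead lie above the typical order statistics of a subgaussian
vector. Near $\bB^*$, the score is therefore essentially that of least squares. Here
``near'' means $L\|\bB-\bB^*\|_\Pi\le\sigma$, which is the origin of the single condition
\eqref{e:rate}.

We have not tried to optimize the constants, which are large. We also do not reprove the
other results of \cite{T20}: those on matrix decomposition and matrix completion, the
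oracle inequalities, and the process inequalities for arbitrary subgaussian classes.
Theorem \ref{t:main} does not depend on them.

\bigskip
\begin{center}\large\textbf{Supplement: proofs}\end{center}

\section{Basic notation}\label{s:notation}

We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$, and
$|Z|_q:=(\E|Z|^q)^{1/q}$. Let $\Omega^2:=\sum_{i\le o}\omega_i^2$. Since $k!\ge(k/e)^k$,
\begin{equation}\label{e:stirling}
\sum_{i\le k}\omega_i^2\le k\log(eAn/k),
\end{equation}
and likewise for the weights $\bar\omega_j$. We use three textbook facts.
\begin{itemize}
\item[(F1)] \emph{Moreau envelopes} \cite{moreau}. The function $\cH$ is convex and
differentiable. If $\bz$ is the minimizer in \eqref{e:loss}, then
$\nabla\cH(\bu)=\bu-\bz$, and this vector is a subgradient of $h\|\cdot\|_\sharp$ at $\bz$.
\item[(F2)] \emph{Nets} \cite[Corollary 4.2.13]{V}. The unit sphere of $\re^d$ has a
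$1/4$-net with at most $9^d$ points.
\item[(F3)] \emph{Bernstein's inequality}, in moment form
\cite[Lemma 2.7.7 and Theorem 2.8.1]{V}. If $(U_i,U_i')$ are iid pairs with
$|U_i|_{\psi_2}\le a$ and $|U_i'|_{\psi_2}\le b$, then
\[
\Big|\sum_{i\le n}\big(U_iU_i'-\E[U_iU_i']\big)\Big|_q\lesssim ab\sqrt{nq}
\qquad\text{for }1\le q\le n .
\]
\end{itemize}

\section{Proof of Theorem \ref{t:main}}\label{s:proof}

\subsection{Design properties and regularizers}

The proof has one free parameter, an integer $q\ge1$, which will be of order $n\rate^2$.
It determines a convex set in $\re^p$ and a norm on $\re^n$:
\[
R:=\frac{\sqrt q}{4\kappa},\qquad
\cT:=\{\bV:\|\bV\|_\Pi\le1,\ \cR(\bV)\le R\},\qquad
\qn{\bu}:=\sup_{\bzeta\ne0}
\frac{\langle\bu,\bzeta\rangle}{\|\bzeta\|_\sharp+\sqrt q\,\|\bzeta\|_2}.
\]

\begin{definition}\label{d:regular}
The pair $(\fX,\bxi)$ is \emph{$(q,K)$-regular} if, for all $\bV\in\cT$,
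\begin{itemize}
\item[(i)] $\qn{\bxi}\le K\sigma$ and $\qn{\fX(\bV)}\le KL$;
\item[(ii)] $|\langle\bxi,\fX(\bV)\rangle|\le KL\sigma\sqrt{nq}$;
\item[(iii)] $\big|\|\fX(\bV)\|_2^2-n\|\bV\|_\Pi^2\big|\le KL^2\sqrt{nq}$.
\end{itemize}
\end{definition}

We first recall why the penalties grow away from a sparse point. If $\bb$ has at most $k$
nonzero entries, then
\begin{equation}\label{e:slope}
\|\bb+\bv\|_\sharp-\|\bb\|_\sharp\ge
\sum_{i>k}\omega_iv_i^\sharp-\sum_{i\le k}\omega_iv_i^\sharp .
\end{equation}
Indeed, the Slope norm is the largest weighted $\ell_1$ norm over all assignments of the
weights to the coordinates. Let $I$ be a set of size $k$ that contains the support of
$\bb$. Assign the first $k$ weights to $I$ in decreasing order of $|b_i|$, and the others
to $I^c$ in decreasing order of $|v_i|$. Then $I$ contributes at least
$\|\bb\|_\sharp-\sum_{i\le k}\omega_iv_i^\sharp$, and $I^c$ contributes at least
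$\sum_{i>k}\omega_iv_i^\sharp$. The same argument applies to the weights $\bar\omega_j$.

Let $\beta^2$ equal $s$, $\sum_{j\le s}\bar\omega_j^2$ and $2r$ in Examples \ref{x:lasso},
\ref{x:slope} and \ref{x:nuc} respectively.

\begin{lemma}\label{l:growth}
For every $\bV$, we have
$\cR(\bB^*+\bV)-\cR(\bB^*)\ge\frac12\cR(\bV)-\frac32\beta\mu\|\bV\|_\Pi$.
\end{lemma}
\begin{proof}
The left side is at least $\Rout(\bV)-\Rin(\bV)$. For Slope this is \eqref{e:slope}. For
the other two norms it follows from the triangle inequality, because $\cR$ is additive on
the pair $\bB^*,\bv_{J^c}$ and on the pair $\bB^*,\bV^\perp$. Since $\cR\le\Rin+\Rout$,
\[
\Rout(\bV)-\Rin(\bV)\ge\tfrac12\cR(\bV)-\tfrac12\big(3\Rin(\bV)-\Rout(\bV)\big).
\]
The last bracket is negative outside the cone in \eqref{e:mu}. Inside the cone it is at
most $3\Rin(\bV)\le3\beta\|\bV\|_F\le3\beta\mu\|\bV\|_\Pi$, by Cauchy--Schwarz. In Example
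\ref{x:nuc} we used that $\bV-\bV^\perp$ is an orthogonal projection of $\bV$ and has rank
at most $2r$.
\end{proof}

The next lemma puts the three norms in a common form.

\begin{lemma}\label{l:atoms}
There are $\bE_1,\dots,\bE_N\in\re^p$, with $\|\bE_j\|_\Pi\le1$ and $\log(eN)\le3S$, such
that every $\bV$ has a representation
\[
\bV=\sum_{j\le N}x_j\bE_j\qquad\text{with}\qquad
\sum_{j\le N}x_j^\sharp\sqrt{\log(eN/j)}\le4\kappa\cR(\bV).
\]
\end{lemma}
\begin{proof}
In Examples \ref{x:lasso} and \ref{x:slope}, take $N=p$ and $\bE_j=\be_j/\rho$. The claims
follow from $\log(ep)\le3\log p$, $\log(ep)\le s\log(ep/s)$ and
$\log(ep/j)\le2\log(2p/j)$.

In Example \ref{x:nuc}, take the matrices $\bu\bv^\top/\rho$, where $\bu$ and $\bv$ range
over nets given by (F2). Then $\log(eN)\le3(d_1+d_2)$. Approximating the top singular
vectors of a matrix $\mathbf M$ gives
$\|\mathbf M\|_{\rm op}\le2\max|\bu^\top\mathbf M\bv|$, the maximum being over the nets.
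By duality, every $\bV$ has a representation with $\sum_j|x_j|\le2\rho\|\bV\|_N$. Finally,
$2\sqrt3\le4$.
\end{proof}

\subsection{Deterministic bounds}

\begin{lemma}[The score is almost the clean residual]\label{l:score}
Suppose that $\qn{\bu}\le h/2$ and that $\btheta$ has at most $o$ nonzero entries. Then,
for all $\bw\in\re^n$,
\[
\langle\nabla\cH(\bu+\btheta),\bw\rangle\le\langle\bu,\bw\rangle+h(4\Omega^2+q)\qn{\bw}.
\]
\end{lemma}
\begin{proof}
Write $\nabla\cH(\bu+\btheta)=\bu+\bzeta$ and
$D:=\|\bzeta\|_\sharp+\sqrt q\|\bzeta\|_2$. By (F1), $\bu+\bzeta$ is a subgradient of
$h\|\cdot\|_\sharp$ at $\btheta-\bzeta$. With \eqref{e:slope} and Cauchy--Schwarz, this
gives
\[
\langle\bu+\bzeta,\bzeta\rangle
\le h\big(\|\btheta\|_\sharp-\|\btheta-\bzeta\|_\sharp\big)
\le h\big(2\Omega\|\bzeta\|_2-\|\bzeta\|_\sharp\big)
=h(2\Omega+\sqrt q)\|\bzeta\|_2-hD .
\]
Since $\langle\bu,\bzeta\rangle\ge-hD/2$, we obtain
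\[
\tfrac12hD\le h(2\Omega+\sqrt q)\|\bzeta\|_2-\|\bzeta\|_2^2
\le\tfrac14h^2(2\Omega+\sqrt q)^2\le\tfrac12h^2(4\Omega^2+q).
\]
The claim follows from $\langle\bzeta,\bw\rangle\le D\qn{\bw}$.
\end{proof}

\begin{proposition}\label{p:det}
Suppose that $(\fX,\bxi)$ is $(q,K)$-regular, that $c_\tau\ge4K$ and $c_\lambda>112K$, and
that
\begin{equation}\label{e:q}
(24\kappa\beta\mu)^2\vee\frac{c_\tau^2\Omega^4}{n}\ \le\ q\ \le\
\frac n{c_\tau^2}\wedge\frac{16n}{c_\lambda^2L^4}.
\end{equation}
Then $\hat\bB-\bB^*\in\eta\cT$, where $\eta:=\lambda R=\frac14c_\lambda L\sigma\sqrt{q/n}$.
\end{proposition}
\begin{proof}
Since $h=c_\tau\sigma$, condition \eqref{e:q} gives
\begin{equation}\label{e:three}
\tfrac32\beta\mu\le\tfrac14R,\qquad L\eta\le\sigma,\qquad
h(4\Omega^2+q)\le5\sigma\sqrt{nq}.
\end{equation}
Suppose that the conclusion fails. Then $\hat\bB=\bB^*+a\bV$, where $a>\eta$ and
\begin{equation}\label{e:boundary}
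\max\{\|\bV\|_\Pi,\ \cR(\bV)/R\}=1 .
\end{equation}
Put $\bw:=\fX(\bV)$ and $\bu:=\bxi-\eta\bw$. The convex function
\[
t\mapsto\tfrac1n\cH(\bxi-t\bw+\btheta)+\lambda\cR(\bB^*+t\bV)
\]
is minimized at $a$, so its right derivative at $\eta$ is at most zero. The right
derivative of the penalty at $\eta$ is at least its average slope on $[0,\eta]$. Hence, by
Lemma \ref{l:growth} and \eqref{e:three},
\[
\tfrac1n\langle\nabla\cH(\bu+\btheta),\bw\rangle
\ge\lambda\,\frac{\cR(\bB^*+\eta\bV)-\cR(\bB^*)}{\eta}
\ge\eta\Big(\frac{\cR(\bV)}{2R}-\frac14\Big).
\]
On the other hand, $\qn{\bu}\le K(\sigma+L\eta)\le h/2$. So Lemma \ref{l:score},
regularity and \eqref{e:three} give
\begin{align*}
\tfrac1n\langle\nabla\cH(\bu+\btheta),\bw\rangle
&\le\tfrac1n\big(\langle\bxi,\bw\rangle-\eta\|\bw\|_2^2+5KL\sigma\sqrt{nq}\big)\\
&\le7KL\sigma\sqrt{q/n}-\eta\|\bV\|_\Pi^2
\ <\ \eta\big(\tfrac14-\|\bV\|_\Pi^2\big).
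\end{align*}
Together these say that $\|\bV\|_\Pi^2+\cR(\bV)/(2R)<1/2$, which contradicts
\eqref{e:boundary}.
\end{proof}

\subsection{Properties for subgaussian data}

We need two lemmas to verify regularity. The first concerns a single random vector.

\begin{lemma}\label{l:vector}
If $Z\in\re^n$ has independent entries with $|Z_i|_{\psi_2}\le1$, then
$\big|\qn{Z}\big|_q\lesssim1$.
\end{lemma}
\begin{proof}
Let $k$ be the largest index with $Z_k^\sharp>3\omega_k$, or $k=0$ if there is none. Put
$Y:=(\sum_{i\le k}(Z_i^\sharp)^2)^{1/2}$. For every $\bzeta$,
\[
\langle Z,\bzeta\rangle\le\sum_iZ_i^\sharp\zeta_i^\sharp
\le Y\|\bzeta\|_2+3\|\bzeta\|_\sharp ,
\]
so $\qn{Z}\le3+Y/\sqrt q$. If $k\ge1$, then $Y^2\ge9k\log(2n/k)$, and therefore
$Y^2/2\le Y^2-4k\log(2n/k)$. Summing over the possible positions of the $k$ largest
entries, we get
\[
\E e^{Y^2/2}
\le1+\sum_{k=1}^n\Big(\frac k{2n}\Big)^{4k}\sum_{|I|=k}\prod_{i\in I}\E e^{Z_i^2}
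\le1+\sum_{k=1}^n\Big(\frac k{2n}\Big)^{4k}\Big(\frac{2en}k\Big)^k
\le\sum_{k\ge0}\Big(\frac e8\Big)^k\le2 .
\]
Thus $|Y|_q\lesssim\sqrt q$.
\end{proof}

The second lemma passes from one direction to all of $\cT$. It does not involve the data.

\begin{lemma}[Transfer to a random direction]\label{l:transfer}
Let $q\ge96S$. There is a random element $\bF$ of $\re^p$, with $\|\bF\|_\Pi\le1$, such
that every seminorm $\Phi$ on $\re^p$ satisfies
\[
\sup_{\bV\in\cT}\Phi(\bV)\le C_*\big(\E\,\Phi(\bF)^q\big)^{1/q},\qquad C_*:=6e^8 .
\]
\end{lemma}
\begin{proof}
Take $\bE_1,\dots,\bE_N$ from Lemma \ref{l:atoms}, so that $q\ge32\log(eN)$. Let $\pi$ be
the probability on $\{1,\dots,N\}\times\mathbb Z$ given by $\pi(j,m)=2^{-|m|}/(3N)$. Draw
$(j_i,m_i)_{i\le q}$ independently from $\pi$, and set
\[
\bW:=\frac1{\sqrt q}\sum_{i\le q}m_i\bE_{j_i},\qquad
\bF:=\frac{\bW}{1\vee\|\bW\|_\Pi}.
\]
Fix $\bV\in\cT$. We construct another law $\nu$ for the draws, under which $\bW$ has mean
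$\bV$, and then return to $\pi$ by H\"older's inequality.

\emph{The law $\nu$.} Permuting the $\bE_j$ or changing their signs does not alter the law
of $\bF$. By Lemma \ref{l:atoms}, we may therefore assume that
\[
\bV=\sum_jx_j\bE_j,\qquad x_1\ge\dots\ge x_N\ge0,\qquad
\sum_jx_j\sqrt{\log(eN/j)}\le\sqrt q .
\]
In particular, $jx_j\le\sum_ix_i\le\sqrt q$. Let
$k_j:=\lceil\sqrt{\log(eN/j)}\rceil\le2\sqrt{\log(eN/j)}$, and put
\[
\nu(j,k_j):=\frac{x_j}{k_j\sqrt q}.
\]
These masses add up to at most one. Spread the remaining mass evenly over the points
$(j,0)$. A draw $(j,m)$ from $\nu$ satisfies
\[
\E_\nu[m\bE_j]=\bV/\sqrt q,\qquad \E_\nu m^2=\sum_jk_jx_j/\sqrt q\le2,\qquad
m^2\le4\log(eN)\le q/8 .
\]
For $q$ independent draws from $\nu$, it follows that
\begin{equation}\label{e:moments}
\E_\nu\bW=\bV,\qquad \E_\nu\|\bW\|_\Pi^2\le\|\bV\|_\Pi^2+\E_\nu m^2\le3 .
\end{equation}

\emph{The likelihood ratio.} The ratio $\nu/\pi$ is at most $3$ at $(j,0)$. At $(j,k_j)$ it
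is at most $3\cdot2^{k_j}N/j$, and $N/j\le e^{k_j^2}$. In both cases
$\nu/\pi\le3e^{2m^2}$. Let $\varphi:=\prod_{i\le q}(\nu/\pi)(j_i,m_i)$. Since $e^t\le1+2t$
on $[0,1]$,
\begin{equation}\label{e:ratio}
\E_\nu\varphi^{4/q}\le3^4\big(\E_\nu e^{8m^2/q}\big)^q\le3^4(1+32/q)^q\le(3e^8)^4 .
\end{equation}

\emph{Change of measure.} Apply Jensen's inequality, and then H\"older's inequality with
exponents $2$, $4$ and $q$, whose reciprocals add up to at most one. By \eqref{e:moments}
and \eqref{e:ratio},
\begin{align*}
\Phi(\bV)\le\E_\nu\Phi(\bW)
&=\E_\nu\Big[(1\vee\|\bW\|_\Pi)\cdot\varphi^{1/q}\cdot\varphi^{-1/q}\Phi(\bF)\Big]\\
&\le2\cdot3e^8\cdot\big(\E_\nu[\Phi(\bF)^q/\varphi]\big)^{1/q}
\le6e^8\big(\E_\pi\Phi(\bF)^q\big)^{1/q}.\qedhere
\end{align*}
\end{proof}

\begin{proposition}\label{p:regular}
There is an absolute constant $K\ge1$ with the following property. Under Assumption
\ref{a:sg}, if $96S\le q\le n$, then $(\fX,\bxi)$ is $(q,K)$-regular with probability at
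least $1-e^{-q}$.
\end{proposition}
\begin{proof}
Consider the bilinear form
$Q(\bV,\bV'):=\langle\fX(\bV),\fX(\bV')\rangle-\E\langle\fX(\bV),\fX(\bV')\rangle$.
Lemma \ref{l:vector} gives $\big|\qn{\bxi}\big|_q\lesssim\sigma$. For fixed $\bV,\bV'$ with
$\|\bV\|_\Pi,\|\bV'\|_\Pi\le1$, the same lemma, (F3) and $\E[\xi\bX]=0$ give
\begin{equation}\label{e:onepoint}
\big|\qn{\fX(\bV)}\big|_q\lesssim L,\qquad
|\langle\bxi,\fX(\bV)\rangle|_q\lesssim L\sigma\sqrt{nq},\qquad
|Q(\bV,\bV')|_q\lesssim L^2\sqrt{nq}.
\end{equation}
Let $\bF,\bF'$ be independent copies of the direction in Lemma \ref{l:transfer},
independent of the data. For fixed data, the maps $\bV\mapsto\qn{\fX(\bV)}$ and
$\bV\mapsto|\langle\bxi,\fX(\bV)\rangle|$ are seminorms. If $\Phi$ is either of them, then
\[
\sup_{\bV\in\cT}\Phi(\bV)^q\le C_*^q\,\E_{\bF}\Phi(\bF)^q .
\]
Also, $|Q|$ is a seminorm in each argument, so two applications of the lemma give
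\[
\sup_{\bV\in\cT}|Q(\bV,\bV)|^q\le C_*^q\sup_{\bV\in\cT}\E_{\bF}|Q(\bF,\bV)|^q
\le C_*^{2q}\,\E_{\bF,\bF'}|Q(\bF,\bF')|^q .
\]
Take expectations over the data, and use Fubini's theorem and \eqref{e:onepoint}. We find
that the four quantities in Definition \ref{d:regular}, maximized over $\cT$, have $L^q$
norms at most $K_0\sigma$, $K_0L$, $K_0L\sigma\sqrt{nq}$ and $K_0L^2\sqrt{nq}$. Here
$K_0\ge1$ is an absolute constant. With $K:=4eK_0$, Markov's inequality bounds the
probability of failure by $4(4e)^{-q}\le e^{-q}$.
\end{proof}

\subsection{Conclusion of the proof}

Let $C_0:=113K$, with $K$ from Proposition \ref{p:regular}, and let
$q:=\lceil C_1n\rate^2\rceil$. We have $\rho\mu\ge1$. By \eqref{e:stirling} and
$\epsilon\le1/2$, we also have
\[
\kappa^2\beta^2\le C_2\rho^2S,\qquad \Omega^2\le C_2n\epsilon\log(1/\epsilon),
\]
where $C_2$ depends only on $A$ and $\bar A$. So, for $C_1$ large enough, the lower bound
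in \eqref{e:q} holds, and $q\ge96S\vee\log(1/\delta)$. Moreover, $n\rate^2\ge S\ge\log2$,
so \eqref{e:rate} gives
\[
q\le2C_1n\rate^2\le2C_1c^2n/L^4 .
\]
For $c$ small enough, the upper bound in \eqref{e:q} therefore holds, and in particular
$q\le n$.

By Proposition \ref{p:regular}, the pair $(\fX,\bxi)$ is $(q,K)$-regular with probability
at least $1-\delta$. This event does not involve $\btheta$. On it, Proposition \ref{p:det}
gives
\[
\|\hat\bB-\bB^*\|_\Pi\le\eta,\qquad \lambda\cR(\hat\bB-\bB^*)\le\eta\lambda R=\eta^2,
\qquad\text{where}\quad \eta\le\tfrac14c_\lambda\sqrt{2C_1}\,L\sigma\rate .
\]
This proves Theorem \ref{t:main}.\qed

\section{Proof of Proposition \ref{p:lower}}\label{s:lower}

This section is not used in the proof of Theorem \ref{t:main}.

Since $L\ge4$, there is $\alpha\in(0,1/4)$ with $\alpha\log(1+1/\alpha)=4/L^2$. Let $\bX$
have independent coordinates. The first takes each of the values $\pm\alpha^{-1/2}$ with
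probability $\alpha/2$, and is zero otherwise. Its $\psi_2$ norm is $L/2$. The other
coordinates are standard normal. Then $\|\cdot\|_\Pi=\|\cdot\|_2$, so $\rho=\mu=1$, and
\[
|\langle\bX,\bv\rangle|_{\psi_2}\le\big(L/2+\sqrt{8/3}\big)\|\bv\|_2\le L\|\bv\|_2 .
\]
Let $\xi$ be an independent centered normal variable with $|\xi|_{\psi_2}=\sigma$, and let
$\bB^*=2M\be_1$.

By Markov's inequality, with probability at least $3/4$ the vector $\bw:=\fX(\be_1)$ has at
most $4\alpha n$ nonzero entries. On this event, Cauchy--Schwarz and \eqref{e:stirling}
give
\[
\|\bw\|_\sharp\le4n\sqrt{\alpha\log(A/\alpha)}\le8n\sqrt{\log(eA)}/L .
\]
By (F1), the partial derivative of the loss term of \eqref{e:est} in the first coordinate
is then everywhere bounded in absolute value by
\[
h\|\bw\|_\sharp/n\le8c_\tau\sigma\sqrt{\log(eA)}/L .
\]

Now suppose that $\|\bb-\bB^*\|_2<M$. Then $b_1>M>\|(b_j)_{j\ge2}\|_2$. So
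$\partial_1\cR(\bb)$ exists, and in the three examples it equals $1$, $\bar\omega_1$ and
$b_1/\|\bb\|_2$ respectively. In each case $\kappa\,\partial_1\cR(\bb)\ge\sqrt S/2$. Since
$n<c'L^4S$,
\[
\lambda\,\partial_1\cR(\bb)\ge\tfrac12c_\lambda L\sigma\sqrt{S/n}
>8c_\tau\sigma\sqrt{\log(eA)}/L .
\]
The objective thus has a nonzero partial derivative at $\bb$, and $\bb$ is not a
minimizer.\qed

\end{document}
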